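# The Minimax Price of Non-Adaptive Sketching for Low-rank Covariance Matrix Estimation in White Gaussian Noise

Claude

*Autonomous unpublished manuscript*

A covariance sketch stores $m$ linear measurements of the sample covariance matrix of $T$ observations in $\mathbb R^d$. A matrix of rank $r$ can be recovered from $O(rd)$ quadratic measurements, which suggests that sketching costs little accuracy. We determine this cost for Gaussian observations whose covariance is a rank-$r$ matrix plus white noise of known variance $\sigma^2$, when each measurement carries Gaussian noise of variance $\delta^2$. We optimize over all estimators and over all non-adaptive linear sketches with at most the power of Gaussian quadratic measurements. Suppose that the $r$ non-zero eigenvalues lie in $[\lambda/2,\lambda]$, that $r\ll d$, and that $rd\ll m\le d(d+1)/2$. Then the minimax squared Frobenius error is asymptotically

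$$\frac{r(r+1)\lambda^2}{T}+\frac{2rd\lambda\sigma^2}{T}+\frac{rd^3\sigma^4}{mT}+\frac{rd\delta^2}{2m},$$

provided that this quantity is $o(r\lambda^2)$. When $m\ll d^2$, Gaussian quadratic measurements and a polynomial-time estimator attain it, outside a set of designs of vanishing probability. In particular, for $\delta=0$, keeping the full-data accuracy within a constant factor requires $m$ of order at least $d^2\sigma^2/(\lambda+\sigma^2)$ in this regime, however small the rank. The results allow $T$ to be far smaller than $d$, where the sample covariance matrix has no density.

## 1. Introduction

Much of multivariate analysis starts from the sample covariance matrix $\Sigma_T=\frac1T\sum_{t=1}^Tx_tx_t^\top$. In high dimension this matrix is expensive to acquire, store and transmit. Compressive covariance sketching (CCS) keeps only a few linear functions of it [2–4]. The leading example is the quadratic measurement model

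$$y_i=\frac1T\sum_{t=1}^T(a_i^\top x_t)^2+\eta_i=a_i^\top\Sigma_Ta_i+\eta_i,\qquad i=1,\dots,m.$$

Convex programs recover a rank-$r$ matrix from $O(rd)$ such measurements [3, 5–7]. The work [1], which is our starting point, asks the statistical question behind these results: can a much smaller sketch be nearly as accurate as the full data? It argues that a non-convex penalty achieves this, and it states an oracle rate proportional to $1/\sqrt{mT}$.

We answer this question in the spiked covariance model [8], where a low-rank signal is observed in white noise. The Gaussian version of the model in [1] is the case without white noise. Full-data rates for the spiked model are well understood [9], but the existing theory of sketches does not determine the cost of compression. Treating the sampling fluctuation as bounded noise in [3] gives a squared error of order $d^2\sigma^4/T$, which does not improve with $m$. The minimax bounds of [5] and the exact asymptotics of [10] concern noise that is independent across measurements. The covariance results of [5, 11] use a new projection for each sample, so storage grows with $T$. Upper bounds for particular randomized sketches appear in [12].

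That compression amplifies noise present before the measurement is known as noise folding [13]. Lower bounds for arbitrary matrix sketches usually exploit this by planting a signal in a Gaussian matrix [14, 15]. In CCS the noise is a Wishart matrix, which is close in law to a Gaussian one only when $T\gg d^3$ [16]. When $T<d$ it is singular, and a sketch can reveal parts of it exactly. One must therefore rule out designs and non-linear decoders that use this structure to cancel the noise.

Our contributions are as follows.

- We prove a lower bound for every non-adaptive linear sketch in the Gaussian spiked model. It holds for all $m$ and $T$ once $d/r$ is large.
- We give a polynomial-time estimator that matches the bound up to a constant factor when $m/(rd)$ is also large. For well-conditioned signals with small relative error, we identify the minimax risk with its exact constant. In that regime, if $m\ll d^2$, no linear sketch improves asymptotically on Gaussian quadratic measurements.
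- The main tool, Lemma 10, constructs for any linear sketch a family of perturbations of the samples that leave the sketch unchanged. Their derivatives are bounded in mean square in terms of the dimension of the sketch, with no conditioning assumption on the design.

The lower bound is an argument of van Trees type [17]. Bounding the information in a marginal through vector fields, and averaging fields built from parts of a sum, are ideas from [18]. Independent noise sources are combined as in Stam's inequality [19]. The new step is to average over random subspaces of the time axis, which turns a discontinuous field of projectors into a weakly differentiable field.

## 2. Compressive Covariance Sketching

### 2.1. The Measurement Model

We allow general linear measurements $y_i=\langle A_i,\Sigma_T\rangle+\eta_i$, for $i=1,\dots,m$.

**Assumption 1.** *The samples $x_1,\dots,x_T$ are i.i.d. $N(0,\Sigma^*+\sigma^2I)$. The errors $\eta_i$ are i.i.d. $N(0,\delta^2)$ and independent of the samples. The levels $\sigma,\delta\ge0$ are known.*

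**Assumption 2.** *The design $(A_1,\dots,A_m)$ consists of symmetric matrices. It may be random, but it is known to the estimator and independent of the samples and errors. It satisfies $\mathbb E\sum_i\|A_i\|_F^2\le md(d+2)$.*

Gaussian quadratic measurements, $A_i=a_ia_i^\top$ with $a_i\sim N(0,I)$, meet the power constraint with equality. When $\delta=0$ the constraint is vacuous, because any design can be rescaled.

### 2.2. The Minimax Risk

Let $\mathcal C$ be the set of positive semidefinite matrices of rank at most $r$ and spectral norm at most $\lambda$. Let $\mathcal C_0\subset\mathcal C$ consist of those with $r$ eigenvalues in $[\lambda/2,\lambda]$. Both $r\ge1$ and $\lambda>0$ are known.

**Definition 3.** *The minimax risk over $\mathcal C$, and likewise over $\mathcal C_0$, is*

$$\mathfrak R(\mathcal C)=\inf_{\text{design}}\ \inf_{\widehat\Sigma}\ \sup_{\Sigma^*\in\mathcal C}\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2 .$$

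Put $p=d(d+1)/2$ and $\bar m=\min\{m,p\}$. The risk will be described by

$$\Psi=\underbrace{\frac{r(r+1)\lambda^2}{T}}_{\text{oracle}}+\underbrace{\frac{2rd\lambda\sigma^2}{T}}_{\text{unknown subspace}}+\underbrace{\frac{rd^3\sigma^4}{\bar mT}}_{\text{compression}}+\underbrace{\frac{rd\delta^2}{2m}}_{\text{sensor noise}}. \tag{1}$$

We also write $\nu_0=d^2\sigma^4/T$ and $\nu=\nu_0+\delta^2/2$.

### 2.3. Applications

Besides quadratic measurements, the lower bound covers two common architectures, both with $\delta=0$.

- **Compressive sampling.** A fixed $k\times d$ matrix $\Omega$ is applied to every sample [2, 4]. The matrix $\Omega\Sigma_T\Omega^\top$ is sufficient for the compressed samples, so $m=k(k+1)/2$.
- **Distributed PCA.** Each site multiplies its sample covariance by a common $d\times k$ matrix, and the products are aggregated [12]. Here $m=kd$.

## 3. Estimation Algorithm

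Let $\omega=\sqrt{rd/\bar m}$. Split $m$ Gaussian quadratic measurements into batches of sizes $m_1=m_2=\lceil\omega m\rceil$ and $m_3=m-2m_1$. Remove the noise floor by setting

$$y_i'=y_i-\sigma^2(1-r/T)\operatorname{tr}A_i .$$

The operator $\mathcal H_r$ keeps the positive parts of the $r$ largest eigenvalues of a symmetric matrix and sets the others to zero. Let $\operatorname{clip}_h$ be the projection onto $[-h,h]$, and let $c_0=1/648$.

> **Algorithm 1: Three-Batch Estimator**
>
> 1. If $\Psi>r\lambda^2$, return $0$.
> 2. Let $\widetilde\Sigma_1$ minimize $\frac1{m_1}\sum_{i\le m_1}|y_i'-a_i^\top\Sigma a_i|+\frac{c_0}{4\sqrt r}\|\Sigma\|_*$ over symmetric $\Sigma$.
> 3. Set $\widetilde\Sigma_2=\mathcal H_r(\mathrm{Debias}(\widetilde\Sigma_1,\text{batch }2))$.
> 4. Return $\widehat\Sigma=\mathcal H_r(\mathrm{Debias}(\widetilde\Sigma_2,\text{batch }3))$.

> **Algorithm 2: $\mathrm{Debias}(\widetilde\Sigma,\ \text{a batch of size }n+d)$**
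>
> 1. Compute the residuals $\rho_i=y_i'-\langle A_i,\widetilde\Sigma\rangle$. Let $\bar\rho$ be the mean of the last $d$ of them.
> 2. With $h=\sqrt{\nu n/d}$, return $Y=\widetilde\Sigma+\frac1{2n}\sum_{i\le n}\operatorname{clip}_h(\rho_i-\bar\rho)\,(a_ia_i^\top-I)$.

The cost is one semidefinite program and two eigendecompositions. Debiasing followed by truncation is a standard device; see, for example, [20].

To obtain the exact constant when $m$ is not $o(d^2)$, we also use an *orthogonal variant*. Its third batch consists of $\bar m_3=\min\{m_3,p\}$ uniformly random symmetric matrices, orthonormal in the Frobenius inner product and then multiplied by $d\sqrt{m_3/\bar m_3}$. Any remaining $A_i$ are zero. Step 4 returns $\mathcal H_r(Y)$, where

$$Y=\widetilde\Sigma_2+\frac{p}{m_3d^2}\sum_{i\in\text{batch }3}\rho_iA_i .$$

## 4. Main Theories

Assumptions 1 and 2 are in force throughout. The proofs are in the appendices.

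### 4.1. Backgrounds and Assumptions

We call the first batch *regular* if $\sum_{i\le m_1}\|a_i\|^4\le2m_1d(d+2)$ and

$$\frac1{m_1}\sum_{i\le m_1}|a_i^\top\Delta a_i|\ge c_0\|\Delta\|_F\quad\text{for all symmetric }\Delta\text{ with }\|\Delta\|_*\le4\sqrt r\|\Delta\|_F. \tag{2}$$

Exact constants are stated along arbitrary sequences of parameters with

$$\frac rd\to0,\qquad\frac{rd}m\to0,\qquad\frac{\Psi}{r\lambda^2}\to0. \tag{3}$$

The last condition says that the relative error is small. The ratio $T/d$ may tend to zero, tend to infinity, or do neither. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 4.2. Statistical Properties

Our main theorem applies to every design and every estimator.

**Theorem 4 (Lower Bound).** *For each $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$ such that, whenever $d\ge K_\varepsilon r$,*

$$\mathfrak R(\mathcal C)\ge\mathfrak R(\mathcal C_0)\ge\min\left\{(1-\varepsilon)\Psi,\ \frac{r\lambda^2}{K_\varepsilon}\right\}$$

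*for all $m,T\ge1$, $\lambda>0$ and $\sigma,\delta\ge0$.*

**Theorem 5 (Upper Bound).** *There is a universal constant $K$ with the following property. If $d\ge Kr$ and $m\ge Krd$, the first batch is regular with probability at least $1-K/m_1$. Conditionally on any regular first batch:*

*(a) Algorithm 1 has risk at most $K\min\{\Psi,r\lambda^2\}$ on $\mathcal C$.*

*(b) Under (3), its risk on $\mathcal C_0$ is at most $(1+o(1))(1+2\bar m/d^2)\Psi$.*

*(c) Under (3), the risk of the orthogonal variant on $\mathcal C_0$ is at most $(1+o(1))\Psi$.*

**Corollary 6 (Minimax Risk).** *For a universal constant $K$, if $d\ge Kr$ and $m\ge Krd$, then*

$$\mathfrak R(\mathcal C)\asymp\mathfrak R(\mathcal C_0)\asymp\min\{\Psi,r\lambda^2\}.$$

*Under (3), $\mathfrak R(\mathcal C_0)=(1+o(1))\Psi$. If in addition $m=o(d^2)$, this value is attained with quadratic measurements.*

Let $\mathfrak R_{\rm full}$ be the minimax risk over $\mathcal C_0$ when the samples themselves are observed.

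**Corollary 7 (Price of Compression).** *Let $\delta=0$.*

*(a) If $d\ge Kr$, $m\ge Krd$ and $\Psi\le r\lambda^2$, then*

$$\frac{\mathfrak R(\mathcal C_0)}{\mathfrak R_{\rm full}}\asymp1+\frac{d^2\sigma^2}{m(\lambda+\sigma^2)} .$$

*(b) Suppose that (3) holds and $r\lambda=o(d\sigma^2)$. With the compression ratio $\gamma=\bar m/p$,*

$$\frac{\mathfrak R(\mathcal C_0)}{\mathfrak R_{\rm full}}=(1+o(1))\,\frac{\lambda+\sigma^2/\gamma}{\lambda+\sigma^2}.$$

In the setting of (a), a sketch of size $m\asymp rd$ keeps the full-data rate exactly when the total signal power $r\lambda$ is at least of the order of the total noise power $d\sigma^2$. If $\lambda/\sigma^2$ is bounded, a constant fraction of the $p$ entries of $\Sigma_T$ is needed.

**Remark 8.** The first term of (1) is the asymptotic risk of an oracle that knows the column space of $\Sigma^*$ and sees the signal part of every sample. In the setting of [1] we have $\sigma=0$, and so

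$$\Psi=\frac{r(r+1)\lambda^2}{T}+\frac{rd\delta^2}{2m}.$$

An error proportional to $\delta/\sqrt{mT}$, as stated in [1, Corollary 9], is therefore not attainable in mean square by any estimator. The two subspaces used in that analysis omit the matrix blocks between the column space and its complement, and those blocks carry the last three terms of (1). The product $mT$ does appear in the true risk, but through the white noise.

## 5. Numerical Illustration

Table 1 evaluates the limit in Corollary 7(b). These are values of the formula, not simulations.

**Table 1.** Minimax risk of the best sketch, divided by the full-data risk.

| $\lambda/\sigma^2$ | $\gamma=0.5$ | $\gamma=0.1$ | $\gamma=0.01$ |
|---|---|---|---|
| 1 | 1.50 | 5.50 | 50.5 |
| 10 | 1.09 | 1.82 | 10.0 |
| 100 | 1.01 | 1.09 | 1.98 |

## 6. Conclusion and Discussion

In the Gaussian spiked model and the regime (3), the best accuracy of a non-adaptive linear covariance sketch is a sum of four explicit terms. The rank determines how many measurements identify the signal. The signal-to-noise ratio determines how many preserve its statistical accuracy.

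The exact constant is proved only for well-conditioned signals with small relative error. The lower bound does not cover adaptive designs, designs that change from sample to sample, or non-linear summaries. Backgrounds with unknown non-white covariance are also not treated.

## A. Appendices

### A.1. Technical Lemmata

We write $\|\cdot\|_2$ for the operator norm. An unmarked norm is the Euclidean (Hilbert–Schmidt) norm of a vector, tensor or operator. The letter $C$ denotes universal constants, and constants in $L^q$ bounds may depend on $q$.

We use the following Gaussian calculus [21, Chapter 1]. Let $x$ be a standard Gaussian vector. If $f=\sum_kf_k$ is the Hermite expansion of $f$, then $\mathbb E\|\nabla f\|^2=\sum_kk\,\mathbb E\|f_k\|^2$. The Sobolev space $\mathbb D^{1,2}$ consists of the square-integrable $f$ for which this sum is finite. For a vector field $v\in\mathbb D^{1,2}$, put $\nabla^*v=\langle x,v\rangle-\operatorname{div}v$ and $\partial_v\varphi=\langle\nabla\varphi,v\rangle$. Then, for $\varphi\in\mathbb D^{1,2}$,

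$$\mathbb E[\varphi\,\nabla^*v]=\mathbb E[\partial_v\varphi],\qquad\mathbb E(\nabla^*v)^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|^2. \tag{4}$$

We also use two random matrix bounds. The singular values of an $N\times r$ standard Gaussian matrix, $N\ge r$, lie within $\sqrt r+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [24]. The sample covariance of $T$ centered Gaussian vectors with covariance $\Sigma$ satisfies [25]

$$\big\|\,\|\Sigma_T-\Sigma\|_2\big\|_{L^q}\lesssim\sqrt{\|\Sigma\|_2\operatorname{tr}\Sigma/T}+\operatorname{tr}\Sigma/T. \tag{5}$$

**Lemma 9.** *Let $1\le n\le T$, and let $O$ be a uniformly random $T\times n$ matrix with orthonormal columns. Then $\mathbb E\,O^{\otimes k}=0$ for odd $k$, and*

$$\|\mathbb E\,O^{\otimes2j}\|_2^2\le\varrho_j:=\prod_{l=0}^{j-1}\frac{n+2l}{T+2l}.$$

*Proof.* The odd case follows from the symmetry $O\mapsto-O$. The transpose of $\mathbb E\,O^{\otimes2j}$ first projects orthogonally onto the $O(T)$-invariant tensors and then restricts every index to $\{1,\dots,n\}$. It suffices to bound the norm of this restriction on invariant tensors.

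The $O(N)$-invariant tensors of order $2j$ are spanned by the products of Kronecker deltas indexed by the pairings of $2j$ points. Restriction sends such a tensor for $N=T$ to the corresponding one for $N=n$. By [22, 23], their Gram matrix is

$$G_N=\sum_{\kappa\vdash j}z_\kappa(N)P_\kappa,\qquad z_\kappa(N)=\prod_{(a,b)\in\kappa}(N+2b-a-1).$$

Here $(a,b)$ is the box in row $a$ and column $b$ of the partition $\kappa$, and the $P_\kappa$ are mutually orthogonal projections that do not depend on $N$.

If $\kappa$ has more than $n$ rows, then $z_\kappa(n)=0\le z_\kappa(T)$. Otherwise all factors are positive. The $l$-th box in reading order has $2b-a-1\le2(l-1)$, and $(n+c)/(T+c)$ is non-decreasing in $c>-n$. Hence $z_\kappa(n)\le\varrho_jz_\kappa(T)$ for every $\kappa$. Thus $G_n\preceq\varrho_jG_T$, which is the claim. □

For a linear operator $M$ on $\mathbb R^{d\times T}$, let $M_{tj}\in\mathbb R^{d\times d}$ be its blocks, so that column $t$ of $M[H]$ is $\sum_jM_{tj}h_j$. The derivative of $\langle A,ZZ^\top\rangle$ in direction $H$ is $2\langle AZ,H\rangle$. Part (a) below therefore says that the directions produced by $M$ leave the sketch unchanged.

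**Lemma 10.** *Let $\mathcal V$ be any space of symmetric $d\times d$ matrices of dimension at most $\bar m$. Let $n\ge1$ and $T\ge2n+4$, and let $Z=(z_1,\dots,z_T)$ be a $d\times T$ standard Gaussian matrix. There is a field of operators $M(Z)$ with blocks*

$$M_{tj}(Z)=\mathbf 1_{t=j}(I-\Gamma)-R_{tj}(Z)$$

*that has the following properties.*

*(a) $\langle AZ,M(Z)[H]\rangle=0$ for all $A\in\mathcal V$ and all $H$.*

*(b) $\Gamma$ is deterministic, $0\preceq\Gamma\preceq I$, and $\operatorname{tr}\Gamma\le\bar m/n$.*

*(c) $\mathbb ER_{tj}=0$, and $R_{tj}$ is odd in $z_j$ when $t\ne j$. For every $j$,*

$$\sum_{t=1}^T\mathbb E\|\nabla R_{tj}\|^2\le\frac{2\bar m}T\Big(1+\frac2n\Big).$$

*Proof.* For $X\in\mathbb R^{d\times n}$, let $\Pi(X)$ be the orthogonal projector of $\mathbb R^{d\times n}$ onto $\{AX:A\in\mathcal V\}$. This field is measurable, though possibly discontinuous, and $\|\Pi(X)\|^2=\operatorname{tr}\Pi(X)\le\bar m$.

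With $O$ as in Lemma 9, let $\iota=I_d\otimes O$ be the isometry $X\mapsto XO^\top$. Its transpose is $Z\mapsto ZO$. Define

$$M(Z)=\frac Tn\,\mathbb E_O\big[\iota\,(I-\Pi(ZO))\,\iota^\top\big].$$

If $Y$ is in the range of $I-\Pi(ZO)$, then $\langle AZ,YO^\top\rangle=\langle AZO,Y\rangle=0$. This proves (a).

Expand $\Pi=\sum_k\Pi_k$ in Hermite polynomials of a standard Gaussian $X$, so that $\sum_k\mathbb E\|\Pi_k\|^2\le\bar m$. The mean $\Pi_0$ commutes with right multiplication by $O(n)$. Hence $\Pi_0=\Gamma\otimes I_n$, with $\Gamma$ as in (b). Since $\mathbb E\,OO^\top=(n/T)I_T$,

$$M=(I-\Gamma)\otimes I_T-R,\qquad R=\sum_{k\ge1}R^{(k)},\qquad R^{(k)}(Z)=\frac Tn\,\mathbb E_O\big[\iota\,\Pi_k(ZO)\,\iota^\top\big].$$

The coefficient tensor of $\Pi_k$ lies in $(\mathbb R^d\otimes\mathbb R^n)^{\otimes(k+2)}$. It has $k$ factors for the Hermite polynomial and two for the operator. Because $\iota$ is an isometry, $\iota\,\Pi_k(\iota^\top Z)\,\iota^\top$ is a pure degree-$k$ Hermite polynomial in $Z$, and its coefficient tensor is obtained by applying $\iota^{\otimes(k+2)}$. Lemma 9 now gives $R^{(k)}=0$ for odd $k$, and

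$$\mathbb E\|R^{(2j)}\|^2\le(T/n)^2\,\varrho_{j+1}\,\mathbb E\|\Pi_{2j}\|^2 .$$

The sequence $j\varrho_{j+1}$ is non-increasing for $j\ge1$. Indeed, the ratio of consecutive terms is

$$\frac{j+1}j\cdot\frac{n+2j+2}{T+2j+2},$$

which is at most one exactly when $T\ge(1+1/j)(n+2)$. Therefore

$$\mathbb E\|\nabla R\|^2=\sum_{j\ge1}2j\,\mathbb E\|R^{(2j)}\|^2\le2(T/n)^2\varrho_2\,\bar m\le2\bar m(1+2/n).$$

Finally, $M(ZQ)[HQ]=(M(Z)[H])Q$ for every $Q\in O(T)$, because $QO$ has the same law as $O$. Taking $Q$ to be a permutation shows that each block column carries a fraction $1/T$ of $\mathbb E\|\nabla R\|^2$. Taking $Q$ to flip the sign of column $j$ gives the oddness. □

**Lemma 11.** *Let $y$ be a polynomial map of a standard Gaussian vector, and let $v\in\mathbb D^{1,2}$ satisfy $\partial_vy=0$. For every bounded Borel function $\phi$ and every bounded Lipschitz function $G$,*

$$\mathbb E[\phi(y)\,G\,\nabla^*v]=\mathbb E[\phi(y)\,\partial_vG].$$

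*Proof.* For smooth compactly supported $\phi$, apply (4) to $\varphi=\phi(y)G$. Each side is the integral of $\phi$ against a finite signed measure. These two measures therefore coincide. □

**Lemma 12.** *For $0<\varepsilon\le1/10$ there is a prior on the $r\times r$ matrices $(1-\varepsilon)I\preceq\Lambda\preceq I$ under which every estimator based on $T$ samples from $N(0,\Lambda)$, randomized or not, satisfies*

$$\mathbb E\|\widehat\Lambda-\Lambda\|_F^2\ge\frac{(1-\varepsilon)^2\,r(r+1)}{T+Cr/\varepsilon^2}.$$

*Proof.* Let $k=r(r+1)/2$. On symmetric matrices, choose a 1-Lipschitz function $\chi_1$ with values in $[0,1]$ that vanishes when $\|H\|_2\ge C_1\sqrt r$ and equals one on a set of standard Gaussian measure at least $1/2$. Give $H$ the density proportional to $\chi_1(H)^2e^{-\|H\|_F^2/2}$. Its Fisher information has trace at most $2(8+2k)$.

Put $\Lambda=(1-\varepsilon/2)I+\varepsilon H/(2C_1\sqrt r)$. The information of this prior has trace at most $Ckr/\varepsilon^2$. The information of the samples in a unit direction $E$ is $\frac T2\operatorname{tr}(\Lambda^{-1}E\Lambda^{-1}E)\le T/(2(1-\varepsilon)^2)$. The van Trees inequality [17] bounds the Bayes risk below by $k^2$ divided by the sum of the two traces. □

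**Lemma 13.** *Let $L\succeq0$ have rank at most $r$, and let $E$ be symmetric. Then*

$$\|\mathcal H_r(L+E)-L\|_F\le2\sqrt{2r}\,\|E\|_2 .$$

*If $L\in\mathcal C_0$, let $P$ project onto its column space, and put $P^\perp=I-P$ and $\mathcal P(E)=E-P^\perp EP^\perp$. Then*

$$\|\mathcal H_r(L+E)-L-\mathcal P(E)\|_F\le C\sqrt r\,\|E\|_2^2/\lambda .$$

*Proof.* By Weyl's inequality, every discarded eigenvalue has magnitude at most $\|E\|_2$. So the error has operator norm at most $2\|E\|_2$ and rank at most $2r$. This gives the first bound, and it gives the second when $\|E\|_2>\lambda/8$.

Otherwise, the leading rank-$r$ eigenprojector $\widehat P$ of $L+E$ satisfies $\|\widehat P-P\|_2\le C\|E\|_2/\lambda$ by the Davis–Kahan theorem. The remainder equals

$$P^\perp EP^\perp-\widehat P^\perp E\widehat P^\perp-\widehat P^\perp L\widehat P^\perp .$$

It has operator norm at most $C\|E\|_2^2/\lambda$ and rank at most $4r$. □

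### A.2. Proof of Theorem 4

We may take $\varepsilon$ smaller than a universal constant and prove the bound with $1-C\varepsilon$ in place of $1-\varepsilon$. Fix a design and an estimator, and let $\mathfrak r$ be their maximal risk on $\mathcal C_0$. Any random seed of the estimator is counted as part of the design.

Projection onto a closed convex set containing $\mathcal C$ does not increase the error. We may therefore assume $0\preceq\widehat\Sigma\preceq\lambda I$ and $\operatorname{tr}\widehat\Sigma\le r\lambda$. We may also assume $\mathfrak r\le\varepsilon^2r\lambda^2$, since otherwise there is nothing to prove.

**Step 1: The prior and the oracle term.** Let $\Theta$ be a $d\times r$ standard Gaussian matrix, and draw $\Lambda$ independently from the prior of Lemma 12. Set

$$\Sigma^*=b^2\,\Theta\Lambda\Theta^\top,\qquad b^2=\frac{\lambda}{(1+\varepsilon)^2d}.$$

The data matrix is $X=b\Theta F+\sigma\Xi$. Here $F$ has $T$ independent $N(0,\Lambda)$ columns, and $\Xi$ is standard Gaussian. Let $P$ project onto the column space of $\Theta$.

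Consider the largest distance from a singular value of $\Theta/\sqrt d$ to one. Let $\chi(\Theta)$ equal one when this distance is at most $\varepsilon/2$, zero when it is at least $\varepsilon$, and interpolate linearly. Then $\chi$ is $2/(\varepsilon\sqrt d)$-Lipschitz, and $\mathbb P(\chi=1)\ge1-\varepsilon$ when $d/r$ is large.

On $\{\chi>0\}$ the non-zero eigenvalues of $\Sigma^*$ lie in $[(1-C\varepsilon)\lambda,\lambda]$, so $\Sigma^*\in\mathcal C_0$. Consequently,

$$\mathfrak r\ge\underbrace{\mathbb E\,\mathbf 1_{\chi>0}\|P(\widehat\Sigma-\Sigma^*)P\|_F^2}_{\mathrm I}+2\,\underbrace{\mathbb E\,\mathbf 1_{\chi>0}\|P^\perp\widehat\Sigma P\|_F^2}_{\mathrm{II}}. \tag{6}$$

Let $\Theta^+$ be the pseudoinverse. Given $\Theta$, the matrix $\widehat\Lambda=b^{-2}\Theta^+\widehat\Sigma\Theta^{+\top}$ is a randomized estimator of $\Lambda$ based on $F$. Moreover, $P(\widehat\Sigma-\Sigma^*)P=b^2\Theta(\widehat\Lambda-\Lambda)\Theta^\top$. Lemma 12 gives

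$$\mathrm I\ge(1-C\varepsilon)\frac{r(r+1)\lambda^2}{T+Cr/\varepsilon^2}. \tag{7}$$

This proves the theorem when $T/r$ is bounded in terms of $\varepsilon$. From now on, $T/r$ and $d/r$ are both large in terms of $\varepsilon$. Define

$$\beta_1=\frac{d\sigma^2}{\lambda T},\qquad\beta_2=\frac{d^3\sigma^4}{2\bar m\lambda^2T},\qquad\beta_3=\frac{d\delta^2}{4m\lambda^2}.$$

Then $\Psi=r(r+1)\lambda^2/T+2r\lambda^2(\beta_1+\beta_2+\beta_3)$. By (6) and (7), it remains to show

$$\mathrm{II}\ge(1-C\varepsilon)\,r\lambda^2\min\{\varepsilon^4,\ \beta_1+\beta_2+\beta_3\}. \tag{8}$$

**Step 2: Weights and coordinates.** We choose $0\le\alpha_k\le\beta_k$ as follows.

- If $\beta_1>\varepsilon^4$, take $(\alpha_1,\alpha_2,\alpha_3)=(\varepsilon^4,0,0)$.
- Otherwise start from $(\beta_1,\beta_2,\beta_3)$. Replace the second entry by zero if $\bar m>\varepsilon^2dT$. If the sum then exceeds $\varepsilon^4$, rescale it to $\varepsilon^4$.

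When the second entry is dropped in the latter case, $\beta_2=\beta_1^2dT/(2\bar m)\le\varepsilon\beta_1$. Thus $g=\alpha_1+\alpha_2+\alpha_3$ satisfies

$$(1-\varepsilon)\min\{\varepsilon^4,\beta_1+\beta_2+\beta_3\}\le g\le\varepsilon^4. \tag{9}$$

We may assume $g>0$. Terms with $\alpha_k=0$ are omitted below, which covers the cases $\sigma=0$ and $\delta=0$.

Let $\mathcal G$ be the event that the singular values $f_1,\dots,f_r$ of $F$ lie in $[(1-\varepsilon)\sqrt T,(1+\varepsilon)\sqrt T]$. It has probability at least $1-\varepsilon$. Condition on the design, on $\Lambda$, and on $F\in\mathcal G$.

Write $F=Q_1[\operatorname{diag}(f),0]Q_2^\top$ with $Q_1,Q_2$ orthogonal. Passing from $(X,\Theta,\Xi)$ to $(XQ_2,\Theta Q_1,\Xi Q_2)$ changes neither $\Sigma_T$, $P$ and $\chi$ nor the law of $(\Theta,\Xi)$. We keep the old names, and $\Sigma^*$ still denotes the same matrix. For $j\le r$ put

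$$w_j=b^2f_j^2+\sigma^2,\qquad c_j=\frac{bf_j}{\sqrt{w_j}},\qquad s_j=\frac{\sigma}{\sqrt{w_j}},$$

$$z_j=c_j\theta_j+s_j\xi_j,\qquad z_j'=s_j\theta_j-c_j\xi_j,$$

where $\theta_j$ and $\xi_j$ are columns of $\Theta$ and $\Xi$. For $t>r$ put $w_t=\sigma^2$ and $z_t=\xi_t$. Write $\eta=\delta\zeta$. Then $(Z,Z',\zeta)$ is standard Gaussian, and

$$y_l=\frac1T\sum_{t=1}^Tw_t\,z_t^\top A_lz_t+\delta\zeta_l,\qquad\theta_j=c_jz_j+s_jz_j'. \tag{10}$$

We have $b^2f_j^2=(1+O(\varepsilon))\lambda T/d$ and $\sigma^2=\beta_1\lambda T/d$. If $\alpha_2+\alpha_3>0$, then $\beta_1\le\varepsilon^4$, and so

$$w_j=(1+O(\varepsilon))\lambda T/d,\qquad c_j=1+O(\varepsilon)\qquad(j\le r). \tag{11}$$

Apply Lemma 10 to the span of the $A_l$, with $n=\lfloor T/2\rfloor-2$. If $\alpha_2>0$, then $\bar m\le\varepsilon^2dT$. Together with the Gaussian Poincaré inequality, this gives

$$\|\Gamma\|_F^2\le3\varepsilon^2d,\qquad\sum_t\mathbb E\|R_{tj}\|^2\le\sum_t\mathbb E\|\nabla R_{tj}\|^2\le(1+\varepsilon)\frac{2\bar m}T\le3\varepsilon^2d. \tag{12}$$

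**Step 3: Perturbations that the sketch cannot see.** For $i\le d$ and $j\le r$, define a vector field $v^{ij}$ by the components

$$\begin{aligned}
\text{along }z_j':&\quad(\alpha_1/s_j)\,e_i,\\
\text{along }z_t\ (t\le T):&\quad\alpha_2\frac{w_j}{w_t}M_{tj}(Z)e_i+\alpha_3\mathbf 1_{t=j}\,e_i,\\
\text{along }\zeta_l\ (l\le m):&\quad-\alpha_3\frac{2w_j}{T\delta}(A_lz_j)_i .
\end{aligned}$$

All other components are zero. These fields belong to $\mathbb D^{1,2}$. By (10), $\partial_{v^{ij}}y=0$: the vector $y$ does not depend on $Z'$, the $\alpha_2$ terms vanish by Lemma 10(a), and the two $\alpha_3$ terms cancel.

The fields do move $\Theta$. Let $\mathcal J$ be the operator on $\mathbb R^{d\times r}$ with $\mathcal J[e_ie_j^\top]=\partial_{v^{ij}}\Theta$. Its blocks are

$$\mathcal J_{tj}=\mathbf 1_{t=j}(\alpha_1+c_j\alpha_3)I+\alpha_2c_t\frac{w_j}{w_t}M_{tj}\qquad(t,j\le r).$$

By (11) and (12),

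$$\mathbb E\|\mathcal J-gI\|^2\le C\varepsilon^2g^2rd. \tag{13}$$

**Step 4: Their cost.** Set $v^{ij}=0$ outside $\mathcal G$. From now on, expectations also average over the conditioning. We claim that

$$\sum_{i,j}\mathbb E(\nabla^*v^{ij})^2\le(1+C\varepsilon)\,g\,rd. \tag{14}$$

Consider first the components along $z_1,\dots,z_r$. By (4), (11) and (12), the second moments of their divergences sum to at most $Cg^2rd\le C\varepsilon^4g\,rd$.

For the other components, condition also on $z_1,\dots,z_r$. Those along $Z'$ and $\zeta$ are then constant. Those along $z_{r+1},\dots,z_T$ depend only on these same variables. The three resulting divergences are conditionally independent and centered, so their second moments add.

The components along $Z'$ contribute

$$d\sum_{j\le r}\frac{\alpha_1^2}{s_j^2}\le rd\,\alpha_1^2\Big(1+\frac{1+C\varepsilon}{\beta_1}\Big)\le(1+C\varepsilon)\,rd\,\alpha_1 .$$

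By Assumption 2 and (11), those along $\zeta$ contribute at most

$$(1+C\varepsilon)\,r\,\frac{4\alpha_3^2\lambda^2}{d^2\delta^2}\,md(d+2)\le(1+C\varepsilon)\,rd\,\frac{\alpha_3^2}{\beta_3}\le(1+C\varepsilon)\,rd\,\alpha_3 .$$

For $t>r$, the component along $z_t$ is $-\alpha_2(w_j/\sigma^2)R_{tj}e_i$. Let $\nabla_{>r}$ be the gradient in $z_{r+1},\dots,z_T$. By (4) and (11), these components contribute at most

$$(1+C\varepsilon)\frac{\alpha_2^2\lambda^2T^2}{d^2\sigma^4}\sum_{j\le r}\sum_{t>r}\Big(\mathbb E\|R_{tj}\|^2+\mathbb E\|\nabla_{>r}R_{tj}\|^2\Big).$$

Here $R_{tj}$ is odd in $z_j$. The Poincaré inequality in $z_j$ alone therefore gives $\mathbb E\|R_{tj}\|^2\le\mathbb E\|\nabla_{z_j}R_{tj}\|^2$. Since $j\le r$, the bracket is at most $\mathbb E\|\nabla R_{tj}\|^2$. By (12), the contribution is at most

$$(1+C\varepsilon)\frac{\alpha_2^2\lambda^2T^2}{d^2\sigma^4}\cdot\frac{2r\bar m}T=(1+C\varepsilon)\,rd\,\frac{\alpha_2^2}{\beta_2}\le(1+C\varepsilon)\,rd\,\alpha_2 .$$

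We add these three bounds and include the first group of components by the triangle inequality. This proves (14).

**Step 5: Integration by parts.** Let $\Phi=\chi(\Theta)P^\perp\widehat\Sigma\Theta\in\mathbb R^{d\times r}$. Then

$$\mathbb E\|\Phi\|_F^2\le(1+\varepsilon)^2d\cdot\mathrm{II}. \tag{15}$$

Let $\mathcal D$ be the derivative of $\Phi$ in $\Theta$, with $\widehat\Sigma$ held fixed:

$$\mathcal D[H]=\langle\nabla\chi,H\rangle P^\perp\widehat\Sigma\Theta+\chi\big(P^\perp\widehat\Sigma H-P^\perp H\Theta^+\widehat\Sigma\Theta-\Theta^{+\top}H^\top P^\perp\widehat\Sigma\Theta\big).$$

The first term is a rank-one operator of norm at most $C\lambda\sqrt r/\varepsilon$. The others have operator norm at most $C\lambda$. As $d$ is large, $\|\mathcal D\|\le C\lambda\sqrt{rd}$.

The three operators in the bracket have traces $r\operatorname{tr}(P^\perp\widehat\Sigma)$, $(d-r)\operatorname{tr}(P\widehat\Sigma)$ and $\langle\Theta^{+\top},P^\perp\widehat\Sigma\Theta\rangle=0$, respectively. The first of these is at most $r^2\lambda$. Hence

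$$-\operatorname{tr}\mathcal D\ge(d-r)\,\chi\operatorname{tr}(P\widehat\Sigma)-C\varepsilon\lambda rd .$$

On $\{\chi>0\}$ we have

$$\operatorname{tr}(P\widehat\Sigma)\ge(1-C\varepsilon)r\lambda-\sqrt r\,\|\widehat\Sigma-\Sigma^*\|_F .$$

Since $\mathfrak r\le\varepsilon^2r\lambda^2$, it follows that

$$-\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}\mathcal D]\ge(1-C\varepsilon)\lambda rd. \tag{16}$$

Each entry of $\Phi$ is a finite sum of products of a bounded Borel function of $y$ and a bounded Lipschitz function of $\Theta$. We apply Lemma 11 conditionally and then use (13) and (16):

$$-\sum_{i,j}\mathbb E[\Phi_{ij}\nabla^*v^{ij}]=-\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}(\mathcal D\mathcal J)]\ge(1-C\varepsilon)\,g\lambda rd .$$

By Cauchy–Schwarz, (14) and (15), the left side is at most $(1+C\varepsilon)\sqrt{d\cdot\mathrm{II}\cdot g\,rd}$. Thus $\mathrm{II}\ge(1-C\varepsilon)g\,r\lambda^2$. With (9), this proves (8) and the theorem. □

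### A.3. Proof of Theorem 5

**Step 1: Regularity.** We use a small-ball argument, as in [6]. If $\|\Delta\|_F=1$, then $Q=a^\top\Delta a$ satisfies $\mathbb EQ^2\ge2$. Hypercontractivity gives $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. By the Paley–Zygmund inequality, $\mathbb E\min\{|Q|,1\}\ge1/324=2c_0$.

Consider the largest deviation of the empirical mean of $\min\{|Q|,1\}$ from its expectation, over $\|\Delta\|_*\le4\sqrt r$. By symmetrization and contraction, its expectation is at most

$$C\sqrt r\ \mathbb E\Big\|\frac1{m_1}\sum_{i\le m_1}\epsilon_ia_ia_i^\top\Big\|_2\le C\sqrt{rd/m_1},$$

where the $\epsilon_i$ are independent signs. Since $m_1\ge\sqrt K\,rd$, this is at most $c_0/2$ for large $K$. The bounded differences inequality gives (2) with probability at least $1-e^{-m_1/C}$. By Chebyshev's inequality, the bound on $\sum_i\|a_i\|^4$ fails with probability at most $C/m_1$.

We now fix a regular first batch. If $\Psi>r\lambda^2$, part (a) is trivial. So assume $\Psi\le r\lambda^2$, which implies $T>r$.

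**Step 2: The pilot estimate.** Write the data matrix as $BF+\sigma\Xi$, where $B$ is $d\times r$, $BB^\top=\Sigma^*$, and $F,\Xi$ are standard Gaussian. Rotating the columns by the right singular vectors of $F$ gives

$$\Sigma_T-\sigma^2(1-r/T)I=S+N,\qquad N=\frac{\sigma^2}T\big(W-(T-r)I\big).$$

Here $S\succeq0$ has rank at most $r$, and $W$ is a standard Wishart matrix with $T-r$ degrees of freedom. Thus $y_i'=\langle A_i,S+N\rangle+\eta_i$. Direct calculation, hypercontractivity and (5) give

$$\mathbb E\|N\|_F^2\le(1+1/d)\nu_0,\qquad\big\|\,\|N\|_F\big\|_{L^q}^2\lesssim\nu_0,\qquad\big\|\,\|N\|_2\big\|_{L^q}^2\lesssim\nu_0\Big(\frac1d+\frac1T\Big). \tag{17}$$

Put $\Delta=\widetilde\Sigma_1-S$ and $\bar e=\frac1{m_1}\sum_{i\le m_1}|a_i^\top Na_i+\eta_i|$. Since $S$ has rank at most $r$,

$$\|S+\Delta\|_*\ge\|S\|_*+\|\Delta\|_*-2\sqrt{2r}\,\|\Delta\|_F .$$

The optimality of $\widetilde\Sigma_1$ therefore yields

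$$\frac1{m_1}\sum_{i\le m_1}|a_i^\top\Delta a_i|+\frac{c_0}{4\sqrt r}\|\Delta\|_*\le2\bar e+\frac{c_0}{\sqrt2}\|\Delta\|_F .$$

The left side is at least $c_0\|\Delta\|_F$. This follows from (2) if $\|\Delta\|_*\le4\sqrt r\|\Delta\|_F$, and from the second term otherwise. Hence $\|\Delta\|_F\le C\bar e$.

Each $a_i^\top Na_i$ is a centered, scaled chi-square variable with $L^q$ norm $\lesssim\sigma^2\|a_i\|^2/\sqrt T$. By regularity, $\|\widetilde\Sigma_1-S\|_F$ has $L^q$ norm $\lesssim\sqrt\nu$ for every $q$.

**Step 3: One debiasing step.** Suppose that $\widetilde\Sigma$ was computed from earlier batches. Put $D=S+N-\widetilde\Sigma$, and suppose that $\|D\|_F$ has $L^q$ norm $\lesssim\sqrt\nu$ for every $q$. Let $\mathcal F$ be generated by the samples, $\widetilde\Sigma$ and $\bar\rho$. We claim that Algorithm 2 returns $Y=S+N+G_0+G_1$, where

$$\mathbb E[G_0\mid\mathcal F]=0,\qquad\big\|\,\|G_0\|_2\big\|_{L^q}\lesssim\sqrt{\nu d/n},\qquad\big\|\,\|G_1\|_F\big\|_{L^q}\lesssim\sqrt\nu\,d/n. \tag{18}$$

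If $\nu=0$, all residuals vanish and the claim is trivial. Otherwise let $\vartheta=\operatorname{tr}D-\bar\rho$, which has $L^q$ norm $\lesssim\sqrt{\nu/d}$. Given $\mathcal F$, the centered residuals are independent copies of

$$u=a^\top Da-\operatorname{tr}D+\eta+\varthe ta .$$

Their conditional $L^q$ norms are $\lesssim\tau:=\|D\|_F+\delta+|\vartheta|$, and $\frac12\mathbb E[u(aa^\top-I)\mid\mathcal F]=D$. Define

$$G_1=\tfrac12\,\mathbb E\big[(\operatorname{clip}_hu-u)(aa^\top-I)\mid\mathcal F\big],$$

and let $G_0$ be the centered part of the sum in Algorithm 2.

For symmetric $H$ with $\|H\|_F=1$, the variable $\langle H,aa^\top-I\rangle$ has second moment two. Also $|\operatorname{clip}_hu-u|\le|u|^3/h^2$. Cauchy–Schwarz gives $\|G_1\|_F\lesssim\tau^3/h^2$, which implies the stated bound.

For a unit vector $x$ and $k\ge2$, Cauchy–Schwarz also gives

$$\mathbb E\Big[\big|\operatorname{clip}_h(u)\big((a^\top x)^2-1\big)\big|^k\,\Big|\,\mathcal F\Big]\le C\,k!\,\tau^2(Ch)^{k-2}.$$

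Apply Bernstein's inequality on a $1/4$-net of the sphere, of size at most $9^d$. The conditional $L^q$ norm of $\|G_0\|_2$ is then $\lesssim\tau\sqrt{d/n}+hd/n$. This proves (18).

Applied to batch 2, (17), (18) and Lemma 13 give

$$\big\|\,\|\widetilde\Sigma_2-S\|_F\big\|_{L^q}^2\lesssim\nu_0\Big(\frac rd+\frac rT\Big)+\nu\,\frac{rd}{\omega m}. \tag{19}$$

Since $rd/(\omega m)\le\omega$, the right side is $O(\nu)$. Under (3) it is $o(\nu)$, because (3) forces $r/T\to0$. In particular, (18) applies to batch 3.

**Step 4: Part (a).** Put $\Sigma=\Sigma^*+\sigma^2I$ and $\psi^2=\Psi/r\le\lambda^2$. For batch 3,

$$E:=Y-\Sigma^*=(\Sigma_T-\Sigma)+\frac{r\sigma^2}TI+G_0+G_1 .$$

By (1),

$$\frac{\|\Sigma\|_2\operatorname{tr}\Sigma}T\le\psi^2,\qquad\frac{r\sigma^2}T\le\frac{\operatorname{tr}\Sigma}T\le\frac{\psi^2}\lambda\le\psi,\qquad\frac{\nu d}m\le\psi^2 .$$

So (5) and (18) show that $\|E\|_2$ has $L^4$ norm $\lesssim\psi$. Lemma 13 proves (a).

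**Step 5: Part (b).** Assume (3) and $\Sigma^*\in\mathcal C_0$. Let $P$ and $\mathcal P$ be as in Lemma 13 for $L=\Sigma^*$. That lemma gives

$$\widehat\Sigma-\Sigma^*=\mathcal P(\Sigma_T-\Sigma)+\mathcal P(G_0)+\text{remainder}.$$

The Frobenius norm of the remainder has $L^2$ norm $\lesssim\sqrt r\,\psi^2/\lambda+\sqrt\nu\,d/m=o(\sqrt\Psi)$. The two main terms are uncorrelated, by (18). Gaussian fourth moments give

$$\begin{aligned}
\mathbb E\|\mathcal P(\Sigma_T-\Sigma)\|_F^2&\le\frac{r(r+1)(\lambda+\sigma^2)^2+2r(d-r)(\lambda+\sigma^2)\sigma^2}T\\
&\le\frac{r(r+1)\lambda^2+2r(d+1)\lambda\sigma^2+2rd\sigma^4}T .
\end{aligned} \tag{20}$$

For the second term, independence and $|\operatorname{clip}_hu|\le|u|$ give

$$\mathbb E\|\mathcal P(G_0)\|_F^2\le\frac1{4n}\mathbb E\Big[u^2\big(\|Paa^\top P-P\|_F^2+2\|Pa\|^2\|P^\perp a\|^2\big)\Big].$$

The first summand contributes $O(\nu r^2/n)$. For the second, write $u=u_0+u_1$ with

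$$u_0=a^\top P^\perp DP^\perp a-\operatorname{tr}(P^\perp D)+\eta .$$

Given $\mathcal F$, the pair $(u_0,P^\perp a)$ is independent of $Pa$, and $\|P^\perp a\|^2$ has standard deviation $O(\sqrt d)$. Hence

$$\mathbb E\big[u_0^2\|Pa\|^2\|P^\perp a\|^2\big]\le r(d+C\sqrt d)\big(2\,\mathbb E\|D\|_F^2+\delta^2\big)\le(1+o(1))\,2rd\nu,$$

by (17) and (19).

The conditional $L^4$ norm of $u_1$ is $\lesssim\|DP\|_F+|\vartheta|$. Rotation invariance gives $\mathbb E\|NP\|_F^2=(r/d)\mathbb E\|N\|_F^2$. With (19), this shows that $\mathbb E\|DP\|_F^2=o(\nu)$. So the corresponding expectation for $u_1$ is $o(rd\nu)$.

Since $n=(1-o(1))m$, we conclude that

$$\mathbb E\|\mathcal P(G_0)\|_F^2\le(1+o(1))\,\frac{rd\nu}m .$$

Adding (20) bounds the risk by $(1+o(1))(\Psi+2rd\sigma^4/T)$. The extra term is at most $(2\bar m/d^2)\Psi$, which proves (b).

**Step 6: Part (c).** Let $D=S+N-\widetilde\Sigma_2$. Let $U_1,\dots,U_{\bar m_3}$ be the orthonormal matrices of the third batch, and let $\Pi_3$ project onto their span. Then $Y=S+N+G$, where

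$$G=\Big(\frac p{\bar m_3}\Pi_3-I\Big)D+\frac{p}{d\sqrt{m_3\bar m_3}}\sum_i\eta_iU_i .$$

Condition on the samples and the first two batches. Then $G$ is centered, and

$$\mathbb E\|G\|_F^2=\Big(\frac p{\bar m_3}-1\Big)\|D\|_F^2+\frac{p^2\delta^2}{m_3d^2}.$$

Its law is invariant under the isometries of the space of symmetric matrices that fix $D$. Thus

$$G=\vartheta\,\frac{D}{\|D\|_F}+G_\perp ,$$

where the direction of $G_\perp$ is uniform on the unit sphere orthogonal to $D$, independently of $\vartheta$ and $\|G_\perp\|_F$. If $D=0$, any unit matrix may replace $D/\|D\|_F$.

Put $\tau^2=\|D\|_F^2/\bar m+\delta^2/m$. The variable $(p/\bar m_3)\|\Pi_3D\|_F^2/\|D\|_F^2$ is a scaled Beta variable with mean one, and its centered $L^4$ norm is $O(\bar m_3^{-1/2})$. It follows that $\vartheta$ and $\|G\|_F$ have conditional $L^4$ norms $\lesssim\tau$ and $\lesssim d\tau$, respectively.

A uniform unit matrix in a hyperplane has operator norm $O(d^{-1/2})$ in $L^4$, by comparison with a Gaussian symmetric matrix. So $\|G\|_2$ has conditional $L^4$ norm $\lesssim\sqrt d\,\tau$.

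Since $rd/(\omega m\bar m)=\omega/m$, the right side of (19) divided by $\bar m$ is $o(\nu_0/\bar m+\delta^2/m)$. Together with (17), this gives $\|\tau\|_{L^4}^2\lesssim\psi^2/d$. The expansion of Step 5 therefore holds with $G$ in place of $G_0$.

The projector $\mathcal P$ has rank at most $rd$. Hence

$$\mathbb E\|\mathcal P(G)\|_F^2\le\mathbb E\vartheta^2+\frac{rd}{p-1}\,\mathbb E\|G\|_F^2\le rd\Big(\frac1{\bar m}-\frac1p\Big)\nu_0+\frac{rd\delta^2}{2m}+o(\Psi).$$

Finally, $rd\nu_0/p=(1+o(1))\,2rd\sigma^4/T$ cancels the last term of (20), up to $o(\Psi)$. The total is at most $(1+o(1))\Psi$. □

### A.4. Proof of Corollaries 6 and 7

Fix a regular first batch and divide its sensing matrices by $\sqrt2$. The whole design then satisfies Assumption 2. The rescaling is equivalent to doubling the noise variance in that batch, which changes only the constants in Step 2 of A.3. Corollary 6 now follows from Theorems 4 and 5.

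For Corollary 7, note that $\Sigma_T$ is sufficient for the samples, and that $p$ noiseless measurements can reveal it. So $\mathfrak R_{\rm full}$ is the case $m\ge p$, $\delta=0$ of Corollary 6. The corresponding value of (1) is

$$\Psi_{\rm full}=\frac{r(r+1)\lambda^2}T+\frac{2rd\sigma^2}T\Big(\lambda+\frac d{d+1}\sigma^2\Big)\le\Psi .$$

In part (b) the oracle term is negligible, and $d^2/\bar m=(2+o(1))/\gamma$. This gives the stated ratio.

In part (a) we have $\Psi\asymp\Psi_{\rm full}+rd^3\sigma^4/(mT)$. If $r\lambda\le d\sigma^2$, then $\Psi_{\rm full}\asymp rd\sigma^2(\lambda+\sigma^2)/T$, and the claim follows. If $r\lambda>d\sigma^2$, then

$$\frac{d^2\sigma^2}{m(\lambda+\sigma^2)}\le\frac{rd}m\le1,$$

and both sides of the claim are of order one. □
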